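# Finding High Quality Solutions with a Heuristic of Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Any heuristic becomes admissible when it is passed through a suitable non-decreasing function, but that function is usually unknown. We ask what it costs not to know it. Suppose that arcs have length at least 1 and that A\*, given an admissible rescaling, examines at most $X$ arcs from every start state. We give an algorithm that is told only $X$ and a bound $D$ on the optimal solution length, and that uses heuristic values only to compare them. It returns a solution within a factor $1+\varepsilon$ of optimal after examining $X^{O(\varepsilon^{-1}\log D)}$ arcs. Consistency is not assumed. On directed graphs the order of this exponent is best possible for fixed $\varepsilon$: when $X\ge D^2$, every algorithm needs $X^{\Omega(\log D)}$ arcs in the worst case to come within a constant factor of optimal. If fractional arc lengths are allowed, an optimal solution needs $X^{\Omega(D)}$.

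For fixed $\varepsilon$ the cost becomes polynomial in two situations. One is an undirected unit-cost graph of bounded degree and exponential growth. The other is a sequence of problems with integer arc lengths and finitely many heuristic values, where $X$ bounds A\* with all ties counted. There a learner examines polynomially many arcs per problem, up to a logarithmic factor, and misses the quality target only quasi-polynomially often, both in expectation.

## 1 Introduction

A heuristic that overestimates may still rank states well. Davis et al. [1989] showed how to recover an admissible heuristic $h_M$ from such a heuristic $h$. One needs the function $MAXH$, which gives the largest heuristic value occurring within each true distance. Since $MAXH$ is hard to obtain, Bramanti-Gregor and Davis [1991] proposed learning it from the searches themselves. They proved that on a finite graph, with independent random problems, their learner converges with probability 1. They gave no rate. They also observed that stopping early often gives good solutions cheaply.

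This leaves the basic question open. *If A\* would be fast with $h_M$, can good solutions be found quickly without knowing $MAXH$?* Blind search and the enumeration of all candidates for $MAXH$ both take time exponential in the solution length. We know of no better earlier bound.

We show that the price of not knowing $MAXH$ is quasi-polynomial. Let $X$ bound the cost of A\* with $h_M$ from every start state, let $D$ bound the optimal solution length, and count examined arcs.

- A solution within a factor $1+\varepsilon$ of optimal can be found at cost $X^{O(\varepsilon^{-1}\log D)}$, already on the first problem (Theorem 3.1). The same algorithm competes with non-admissible rescalings, including weighted A\* at every weight.
- In undirected unit-cost graphs of bounded degree and exponential growth, cost $D\,X^{O(1/\varepsilon)}$ suffices (Theorem 3.2).
- In directed graphs, for $X\ge D^2$, every constant factor costs $X^{\Omega(\log D)}$. With fractional lengths, optimality costs $X^{\Omega(D)}$. These bounds apply to the total work of any learner (Theorem 4.1).
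- Under the discreteness and tie-counting assumptions of Section 5, learning brings the cost per problem down to a polynomial. The expected number of poor answers is quasi-polynomial, and this is unavoidable (Theorem 5.1).

The main idea is that efficiency carries information. Admissibility says that a node with a high heuristic value is far from the goal. Efficiency says that a node from which many low values can be reached is *close* to the goal, because otherwise A\* would be slow from that node. Both statements involve the unknown rescaling. When they are combined it cancels, and we can compare true distances without knowing either of them.

The closest earlier work concerns optimization with an unknown modulus of continuity [Jones et al., 1993; Munos, 2011]. Munos expands a best node at each depth, and similar schedules appear in cyclic best-first search [Zhang et al., 2021] and rectangle search [Lemons et al., 2024]. In a unit-cost tree whose rescaled heuristic is *consistent*, this costs a factor of about $D$, because at one of the depths the best node is one that A\* may expand. That argument fails for $h_M$, which need not be consistent: an attractive node can lie behind a node that A\* rejects.

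Helmert et al. [2019] use the overflow of a search budget to choose cost limits for a known heuristic. We use overflow to compare nodes. Sakaue and Oki [2022] and Futuhi and Sturtevant [2026] bound the number of training instances needed to learn a heuristic, and Chrestien et al. [2023] learn rankings from solved instances. Here no solved instances are supplied, and all search is charged for.

## 2 Notation and Preliminaries

Our notation is as follows.

| Symbol | Meaning |
|---|---|
| $G$ | Locally finite directed graph whose arcs have real lengths at least 1. |
| $k(u,v)$ | Distance from $u$ to $v$, possibly $\infty$. |
| $H(u,v)$ | Non-negative estimate of $k(u,v)$, with $H(v,v)=0$. |
| $s,\ t$ | Start and goal. |
| $h(n),\ h^*(n)$ | $H(n,t)$ and $k(n,t)$. |
| $\ell_P(n)$ | Length of the path $P$ up to its node $n$. |
| $\Vert S\Vert$ | Number of arcs whose tail lies in the node set $S$. |
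| cost | Number of arcs an algorithm examines. |
| $SQ$ | Length of the solution returned, divided by the optimal length. |

The heuristic of [Davis et al., 1989] is defined by

$$MAXH(x)=\sup\{H(u,v):k(u,v)\le x\},\qquad h_M(n)=\inf\{x\ge0:h(n)\le MAXH(x)\}.\tag{2.1}$$

A *scale* is a non-decreasing function $\varphi:[0,\infty]\to[0,\infty]$ with $\varphi(0)=0$ and $\varphi(\infty)=\infty$. It is *admissible* if $\varphi(h(n))\le h^*(n)$ for all $n$. By (2.1), $h_M=\varphi_M\circ h$ for an admissible scale $\varphi_M$.

Fix a scale $\varphi$. The *height* of a path $P$ is the maximum of $\ell_P(n)+\varphi(h(n))$ over its nodes. Let $K(v)$ be the least height of a path from $v$ to $t$, or $\infty$ if there is none. Always $K\ge h^*$. If $\varphi\circ h\le w\,h^*$ with $w\ge1$, then $K\le w\,h^*$. In particular, $K=h^*$ for an admissible scale.

Throughout, $X\ge2$ is an integer, $D\ge2$, and $0<\varepsilon\le1$. Put

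$$E(v)=\{\text{ends of paths from }v\text{ whose height is less than }K(v)\text{ and at most }D\}.\tag{2.2}$$

Define $E^+(v)$ in the same way, with "at most $K(v)$" in place of "less than $K(v)$".

**Definition 2.1.** The scale $\varphi$ is *$(X,D)$-efficient* for $t$ if every node $v\ne t$ has at most $X$ outgoing arcs and satisfies $\Vert E(v)\Vert\le X$. It is *strongly* $(X,D)$-efficient if these nodes also satisfy $\Vert E^+(v)\Vert\le X$.

A\* with evaluator $g+\varphi\circ h$, started at $v$ and allowed to reopen nodes, expands all of $E(v)$ however ties are broken [Dechter and Pearl, 1985]. So $\varphi$ is efficient whenever this A\*, under some tie-breaking rule, examines at most $X$ arcs from every start. Strong efficiency counts all ties as well. Only Theorem 5.1 assumes it.

## 3 Searching with an Unknown Scale

The algorithm has three parts. A *probe* is a small greedy search. A *tree* of probes looks ahead from one node, with radii that grow geometrically. A selection rule then decides which nodes receive trees of their own. None of these parts refers to a scale.

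### 3.1 The probe

Let $v\ne t$ and $\Delta\ge0$. Let $S_y$ be the set of ends of paths from $v$ that have length at most $\Delta$, avoid $t$, and contain only nodes with $h\le y$. The *value* of the probe is

$$\beta(v,\Delta)=\min\{y:\Vert S_y\Vert>X\},\tag{3.1}$$

or $\infty$ if there is no such $y$.

Let $S$ be the union of the sets $S_y$ with $y<\beta(v,\Delta)$, so that $\Vert S\Vert\le X$. If $n$ is the head of an arc with tail in $S$, let $d(n)$ be the length of a shortest path from $v$ to $n$ whose other nodes all lie in $S$. We call $n$ an *exit* if $n=t$ or $d(n)>\Delta$, and we record such a path for it by a fixed rule. There are at most $X$ exits.

A probe costs at most $X+1$. Repeatedly expand a node of least $h$ among the unexpanded nodes, other than $t$, whose best known distance from $v$ is at most $\Delta$. Keep distances up to date using the arcs already seen. Stop when no such node remains or when arc number $X+1$ appears. This procedure finishes each $S_y$ before it expands a node with $h>y$, so it finds both $\beta$ and $S$.

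The probe has two properties, proved in the appendix. For an efficient scale, a low value shows that $v$ is close to the goal. For any scale, a high value shows that some exit continues a best path from $v$.

### 3.2 Trees of probes

Put $\theta=\varepsilon/(2+\varepsilon)$, so that $1+\varepsilon=(1+\theta)/(1-\theta)$. The radii are

$$\Delta_0=0,\qquad \Delta_i=\theta(1+\theta)^{i-1}\quad(i\ge1).$$

The tree $T(r)$ consists of *entries* $(u,a,i)$. Such an entry stands for a path of length $a$ from $r$ to $u$, assembled from $i$ probes. The first entry is $(r,0,0)$. An entry with $u=t$ is a *goal entry*. Every other entry with $a\le D$ is probed with radius $\Delta_i$. Its value is $\beta(u,\Delta_i)$, and each exit $n$ gives a child $(n,a+d(n),i+1)$.

By induction, every non-goal entry with $i\ge1$ satisfies

$$a\ge(1+\theta)^{i-1},\qquad\text{and hence}\qquad \Delta_i\le\theta a.\tag{3.2}$$

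Probed entries therefore have $i\le m$, where $m=1+\lfloor\log D/\log(1+\theta)\rfloor$. There are at most $2X^m$ of them, so the tree costs at most $3X^{m+1}$.

Given a scale $\varphi$, we say that a set of entries *advances on* a finite bound $b$ if it contains one of the following:

- a goal entry with $a\le b$;
- a probed entry with $i\ge1$ whose value $\beta$ satisfies $a+\varphi(\beta)\le b$.

### 3.3 Choosing new roots

A *root* $(r,g)$ is a node $r$ together with a path of length $g$ from $s$ to $r$. Let $J=\lfloor(1+\varepsilon)D/\theta\rfloor$. There are $Q=Jm$ *cells* $(j,i)$, with $1\le j\le J$ and $1\le i\le m$.

Consider a probed entry $(u,a,i)$ in the tree of $(r,g)$, with $i\ge1$ and finite value. It belongs to the cell $(\lfloor(g+a)/\theta\rfloor,i)$, if that cell exists.

**(3.3) The algorithm.**

1. Make $(s,0)$ a root and build its tree.
2. For $j=1,\dots,J$ and $i=1,\dots,m$: if cell $(j,i)$ is not empty, choose an entry of least value in it. Make this *winner* a new root $(u,g+a)$ and build its tree.
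3. Return the shortest solution given by a goal entry of any tree.

Ties in step 2 are broken by total length and then by a fixed order on nodes. Since $a\ge1>\theta$, the tree of a winner adds entries only to cells with larger $j$. Each cell is therefore complete when its turn comes.

### 3.4 A quasi-polynomial search theorem

**Theorem 3.1 (Unknown Scale Theorem).** *Algorithm (3.3) has cost at most*

$$A=3(Q+1)X^{m+1}=X^{O(\varepsilon^{-1}\log D)}.$$

*For every $(X,D)$-efficient scale with $K(s)\le D$, it returns a solution of length at most $(1+\varepsilon)K(s)$. In particular, if $h^*(s)\le D$ and $\varphi_M$, or any other admissible scale, is $(X,D)$-efficient, then $SQ\le1+\varepsilon$.*

All theorems are proved in the appendix. The running time is polynomial in $A$, and heuristic values are only compared with each other.

If an efficient scale overestimates by a factor of at most $w$, and $w\,h^*(s)\le D$, the theorem gives $SQ\le(1+\varepsilon)w$. If $X$ is unknown, one can try $X=2,4,8,\dots$ and keep the best solution. A good solution then appears within cost $X^{O(\varepsilon^{-1}\log D)}$, although the algorithm cannot tell when it has appeared.

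The theorem extends to the composite heuristics $\max_e\varphi_e\circ h_e$, $1\le e\le p$, of [Bramanti-Gregor and Davis, 1991]. Heights and efficiency are defined from the composite. Suppose each of $h_2,\dots,h_p$ takes at most $R$ known values. Then the same quality is reached at cost $(R^{p-1}X)^{O(\varepsilon^{-1}\log D)}$.

### 3.5 Reversible domains

When moves can be undone and the graph grows quickly, one radius is enough.

**Theorem 3.2.** *Let $G$ be undirected, with unit lengths and degree at most $\delta\ge2$. Suppose that $h^*(s)\le D$ and that some admissible scale is $(X,D)$-efficient for $t$. Let $\rho\ge1$ be an integer such that every ball $B$ of radius $\rho$ has $\Vert B\Vert>X$. Given $X$ and $\rho$, a solution with $SQ\le1+\varepsilon$ can be found at cost $D\,\delta^{O(\rho/\varepsilon)}$.*

If the degree is bounded and balls grow exponentially up to size $X$, then $\rho=O(\log X)$ and the cost is $D\,X^{O(1/\varepsilon)}$.

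## 4 Limits on Searching and Learning

The next theorem allows an algorithm to know $H$ and the whole family of instances. It may examine any arc at any time, so backward and bidirectional searches are included. It may be randomized, and it may remember everything from earlier problems.

**Theorem 4.1.** *Let $q\ge2$ and $L\ge1$ be integers, let $w\ge1$, and put $X=11qL$. There are two families of $q^L$ finite directed instances with the following properties. Within a family, the instances differ only in arc lengths. In every instance, $\varphi_M$ is strongly $(X,D)$-efficient for $t$, for all $D$.*

*(i) In the first family, lengths are integers and $h^*\le4\cdot3^L$ everywhere. Call a solution from any start other than $t$ acceptable if $SQ\le w$.*

*(ii) In the second family, $h^*(s)=2L+1$. Call a solution from $s$ acceptable if $SQ\le1+1/(4L+2)$.*

*Draw an instance uniformly from either family. Give an algorithm a sequence of problems with goal $t$, chosen independently of the draw. For each of these problems, the probability that the algorithm returns an acceptable solution, having so far examined at most $B$ arcs in total, is at most $(B+1)/q^L$.*

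Now let $D$ be large and $X\ge D^2$, and take $q=\lfloor X/(11L)\rfloor$. For $L\le D/2$ this is at least $X^{1/3}$. We obtain three lower bounds.

| Requirement | Family and choice of $L$ | Cost |
|---|---|---|
| $SQ\le w$ | (i), $L=\lfloor\log_3(D/4)\rfloor$ | $X^{\Omega(\log D)}$ |
| $SQ\le1+\varepsilon$, for $1/D\le\varepsilon\le1/6$ | (ii), $L=\lfloor1/(4\varepsilon)-1/2\rfloor$ | $X^{\Omega(1/\varepsilon)}$ |
| $SQ=1$ | (ii), $L=\lfloor(D-1)/2\rfloor$ | $X^{\Omega(D)}$ |

The first line matches Theorem 3.1 for each fixed $\varepsilon$. The last shows that convergence to optimal solutions can require exponential work of every learner, even when A\* with $h_M$ is polynomial from every start.

## 5 Learning while Solving Problems

The quasi-polynomial cost need not be paid on each problem. In this section, arc lengths and $D$ are integers, and $H$ takes values in a known set of $R$ numbers.

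A *hypothesis* is a scale whose values on this set lie in $\{0,\dots,D+1\}$. We identify hypotheses that agree on the set. A hypothesis is determined by the sizes of $D+1$ sublevel sets, so there are at most $(R+1)^{D+1}$ of them.

Each hypothesis $\varphi$ selects a small part $T_\varphi(r)$ of $T(r)$. For each integer $c$ with $0\le c\le D$, grow the tree in a fixed order, with three changes:

- Keep an exit of $(u,a,i)$ only if its recorded path has height at most $c-a$ under $\varphi$.
- Treat entries with the same triple as one entry.
- Create at most $N=(X+1)(D+1)(m+1)$ entries.

Let $T_\varphi(r)$ be the union of the results over all $c$. It costs at most $(D+1)N(X+1)$. It can also be read off from $T(r)$ without examining further arcs.

The learner keeps a set $V$, which initially holds all hypotheses. It treats problem number $\tau$ as follows.

**(5.1) The learner.**

1. Draw $\mu=10(Q+1)+\lceil5\log_2\tau\rceil$ hypotheses independently and uniformly from $V$. Run (3.3) with each $T(r)$ replaced by the union of their sets $T_\varphi(r)$. Report the result.
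2. With probability $1/A$, *audit* this run. Run the full algorithm (3.3), obtaining a solution of length $b_0$, and build the full trees of the roots from step 1. Keep in $V$ only those $\varphi$ that pass both of these tests:
   - $T_\varphi(s)$ advances on $b_0$.
   - For each winner $r$ of a cell $(j,i)$ in step 1, $T_\varphi(r)$ advances on $\varphi(\beta(r,\Delta_i))+\Delta_i$, whenever that number is at most $D$.

**Theorem 5.1.** *Take any sequence of problems in $G$ whose optimal lengths are at most $D/2$. Suppose $\varphi_M$ is strongly $(X,D)$-efficient for each of their goals. Then the expected cost of (5.1) on problem $\tau$ is at most*

$$X^2\,\mathrm{poly}(D,1/\varepsilon)\,\log(\tau+1).$$

*Over the whole sequence, the expected number of problems on which it fails to return a solution with $SQ\le(1+\varepsilon)^2$ is at most*

$$A(D+1)\log_2(R+1)+2=X^{O(\varepsilon^{-1}\log D)}\log(R+1).$$

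This theorem counts arcs only. Maintaining $V$ directly takes exponential time. The proof combines our probes with three familiar devices: halving [Littlestone, 1988], random audits [Helmbold et al., 2000], and the sampling argument of [Littlestone and Warmuth, 1986] and [Clarkson, 1995].

Quasi-polynomially many failures are necessary. Family (i) satisfies the assumptions of this section when $D\ge8\cdot3^L$. Let $q^L\ge4$, and suppose a learner has expected cost at most $P$ per problem. By Markov's inequality and Theorem 4.1 with $B=q^L/4$, it fails with probability at least $1/4$ on each of its first $\lfloor q^L/(16P)\rfloor$ problems.

## 6 Conclusion

Suppose some admissible rescaling of a heuristic makes A\* polynomial from every start. Then the order of the heuristic values is enough to find near-optimal solutions in quasi-polynomial time. In directed graphs that cost is necessary, and exact optimality can be exponentially expensive. High quality solutions can therefore be much cheaper than learning $MAXH$, which would give optimal ones. This agrees with the experience of Bramanti-Gregor and Davis with early learning, although our bounds do not analyze their procedure.

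Two questions remain. The exponent for quality $1+\varepsilon$ lies between $\Omega(\log D+1/\varepsilon)$ and $O(\varepsilon^{-1}\log D)$, and we have not closed this gap. We also do not know whether Theorem 5.1 can be achieved with polynomial computation per problem.

## Appendix. Proofs of the Theorems

### Proof of Theorem 3.1

The theorem follows from four lemmas.

**Lemma A.1.** *Let $\varphi$ be $(X,D)$-efficient. If $b=\varphi(\beta(v,\Delta))+\Delta$ is at most $D$, then $K(v)\le b$.*

*Proof.* Since $b$ is finite, so is $\beta=\beta(v,\Delta)$, and $\Vert S_\beta\Vert>X$. Each node of $S_\beta$ ends a path from $v$ of height at most $b$. If $b<K(v)$, then $S_\beta\subseteq E(v)$, contrary to efficiency. ∎

**Lemma A.2.** *Let $\varphi$ be any scale, let $v\ne t$, and suppose $K(v)<\infty$. Then either $\varphi(\beta(v,\Delta))\le K(v)$, or the probe has an exit $n$ with $d(n)+K(n)\le K(v)$.*

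*Proof.* Let $P$ be a path from $v$ to $t$ of height $K(v)$, and let $y$ be the largest value of $h$ on $P$. Then $\varphi(y)\le K(v)$. If $\beta(v,\Delta)\le y$, the first alternative holds.

Otherwise all values on $P$ are below $\beta(v,\Delta)$, so $v\in S$. Since $t\notin S$, there is a first node $n$ of $P$ outside $S$. We have $d(n)\le\ell_P(n)$, and the remainder of $P$ shows that $K(n)\le K(v)-\ell_P(n)$.

Suppose that $n\ne t$ and $d(n)\le\Delta$. Then $n$ ends a path of length at most $\Delta$ that avoids $t$ and has all its values below $\beta(v,\Delta)$. This would put $n$ in $S$. Hence $n$ is an exit. ∎

**Lemma A.3.** *If $\varphi$ is $(X,D)$-efficient and $K(r)\le b\le D$, then $T(r)$ advances on $b$.*

*Proof.* We follow entries $(u,a,i)$ with $a+K(u)\le b$, beginning with $(r,0,0)$. If $u=t$, we are done. Otherwise $a\le D$, so the entry is probed. By Lemma A.2, either $a+\varphi(\beta(u,\Delta_i))\le b$, or some child again satisfies the invariant.

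The first case cannot occur for $i=0$. Indeed, $u$ has at most $X$ outgoing arcs, so $\beta(u,0)=\infty$. Thus the first case finishes the proof. The second increases $a$ by at least 1, so it cannot occur forever. ∎

We state the last lemma so that it also serves for the learner.

**Lemma A.4.** *Consider a run of (3.3), possibly with only parts of the trees built. Let $\varphi$ be a scale and let $b_0\le D$. For each root $r$, let $T'(r)$ be a subset of $T(r)$. Assume the following.*

*(a) $T'(s)$ advances on $b_0$. For each winner $r$ of a cell $(j,i)$, $T'(r)$ advances on $\varphi(\beta(r,\Delta_i))+\Delta_i$, whenever that number is at most $D$.*

*(b) Let $(r,g)$ be a root and $(u,a,i)\in T'(r)$. If this entry belongs to a cell, then that cell has a winner of no greater value. If it is a goal entry, then the run returns a solution of length at most $g+a$.*

*Then the run returns a solution of length at most $(1+\varepsilon)b_0$.*

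*Proof.* Write $w=1+\varepsilon$. We maintain a root $(r,g)$ and a bound $b\in[0,D]$ such that $T'(r)$ advances on $b$ and

$$g+wb\le wb_0.\tag{A.1}$$

Initially these are $(s,0)$ and $b_0$. If $T'(r)$ has a goal entry with $a\le b$, then (b) and (A.1) give the result.

Otherwise $T'(r)$ has a probed entry $(u,a,i)$, with $i\ge1$ and value $\beta$, such that $a+\varphi(\beta)\le b$. Here $\beta$ is finite and $g+a\le wD$, so the entry belongs to a cell. By (b), that cell has a winner $(r',g')$ of value $\beta'\le\beta$. Put $b'=\varphi(\beta')+\Delta_i$.

The two entries share a cell, and $a\ge1$. Together with (3.2), this gives

$$g'\le g+a+\theta\le g+(1+\theta)a,\qquad b'\le b-a+\theta a=b-(1-\theta)a.$$

Since $w(1-\theta)=1+\theta$, we get $g'+wb'\le g+wb$. Also $b'\le D$, so $T'(r')$ advances on $b'$ by (a). The invariant is restored with a bound smaller by at least $1-\theta$. This can happen only finitely often. ∎

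To prove the theorem, take $T'=T$ and $b_0=K(s)$. Lemmas A.1 and A.3 give (a), and (b) holds by construction. There are at most $Q+1$ roots, so the cost is at most $A$. Finally, $m=O(\varepsilon^{-1}\log D)$ and $J\le6D/\varepsilon$, which give the stated estimate for $A$. ∎

*Composite heuristics.* Probe each entry once for each tuple $z=(z_2,\dots,z_p)$ of possible values. That probe uses $h_1$ and expands only nodes with $h_e\le z_e$ for all $e\ge2$. Give each tuple its own cells. In statements about such a probe, replace $\varphi(y)$ by

$$\max\{\varphi_1(y),\varphi_2(z_2),\dots,\varphi_p(z_p)\}.$$

Lemma A.1 then holds for every tuple. Lemma A.2 holds for the tuple in which $z_e$ is the maximum of $h_e$ on $P$. Lemmas A.3 and A.4 follow as before. An entry has at most $R^{p-1}X$ children and there are at most $R^{p-1}Q$ cells, which gives the cost stated in Section 3.4.

### Proof of Theorem 3.2

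Let $\Lambda=2\rho+\lceil2\rho/\varepsilon\rceil$. From the current node $v$, initially $s$, search breadth-first to depth $\Lambda+2\rho$. If $t$ is found, finish along a shortest path. Otherwise move to a node $v'$ at distance $\Lambda$ for which $\beta(v',2\rho)$ is least.

Suppose a move is made, so that $h^*(v)>\Lambda+2\rho$. Let $u$ and $u'$ lie at distances $\Lambda$ and $\Lambda+\rho$ along an optimal path from $v$. The ball of radius $\rho$ about $u'$ avoids $t$, and each of its nodes has $h^*\le h^*(u)$. Each is also reached from $u$ by a path inside the ball of length at most $2\rho$.

Let $y$ be the largest value of $h$ in this ball. Then $\beta(v',2\rho)\le\beta(u,2\rho)\le y$, and admissibility gives $\varphi(y)\le h^*(u)$. Inductively $h^*(v)\le D$, so Lemma A.1 applies and gives

$$h^*(v')\le h^*(u)+2\rho=h^*(v)-(\Lambda-2\rho).$$

Each move has length $\Lambda\le(1+\varepsilon)(\Lambda-2\rho)$, so $SQ\le1+\varepsilon$. There are at most $D$ moves. Since $X<2\delta^{\rho+1}$, each move and the final search cost $\delta^{O(\rho/\varepsilon)}$. ∎

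### Proof of Theorem 4.1

*The tree.* There is a node $[x]$ for each word $x$ over $\{1,\dots,q\}$ of length at most $L$, and a node $[x]'$ for each non-empty such word. Their *level* is the length of $x$. The start $s$ corresponds to the empty word. For each word $xz$ of length $i$, with last letter $z$, there are arcs

$$[x]\to[xz]'\to[xz],$$

both of length $\lambda_i$. The *depth* of a node is the length of its tree path from $s$. Put $\gamma_i=2(\lambda_1+\dots+\lambda_i)$ and $C=\gamma_L+1$.

An instance is specified by a secret word $\sigma$ of length $L$. The leaf $[\sigma]$ has an arc of length 1 to $t$, the *secret arc*. The remaining arcs depend on the family.

*Family (i).* Let $\lambda_i=\gamma_{i-1}+2$, so that $\gamma_i=2\cdot3^i-2$. Each node $[x]\ne s$ has a unit arc back to $s$. Each leaf other than $[\sigma]$ has an arc to $t$ whose length is a fixed integer greater than $2wC$. Put $\alpha_i=\gamma_i+1$.

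*Family (ii).* Let $\lambda_i=1$ and $\alpha_i=\frac12+\frac{i+1}{2L+4}$. Each node $[x]\ne[\sigma]$ of level $i\ge0$ has an arc to $t$ of length $C-\gamma_i+\alpha_i$.

In both families $\alpha_{i-1}<\min(\alpha_i,\lambda_i)$ for $1\le i\le L$, and

$$\mathrm{depth}(v)+h^*(v)=\begin{cases}C&\text{if $v$ is on the tree path to }[\sigma],\\ C+\alpha_i&\text{if $v$ is any other node of level }i.\end{cases}\tag{A.2}$$

Indeed, from a node $[x]$ off that path, a best move is the arc back to $s$ in family (i), and the node's own arc to $t$ in family (ii).

In family (i), $h^*\le C+1+\lambda_L\le2C\le4\cdot3^L$ everywhere. In family (ii), a solution from $s$ that avoids the secret arc is longer than $C+\frac12$. So in both families every acceptable solution uses the secret arc.

*The heuristic.* Give the tree nodes positive values of $h$ that depend only on depth and last letter, subject to three rules:

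- Shallower nodes have larger values.
- At a given level, $h([xz]')$ strictly increases with $z$.
- At a given level, $h([xz])$ strictly decreases with $z$.

Set $H(u,v)=0$ for $v\ne t$. By (2.1), for each tree node $v$,

$$h_M(v)=\min\{h^*(u):h(u)\ge h(v)\}.$$

At level $i$, call $[xz]'$ *high* if $z>\sigma_i$, and call $[xz]$ *high* if $z<\sigma_i$. Let $v$ be high and let $h(u)\ge h(v)$. Either $u$ has the same depth as $v$ and lies off the secret path, or $u$ is shallower by at least $\lambda_i$. By (A.2),

$$\mathrm{depth}(v)+h_M(v)\ge C+\min(\alpha_i,\lambda_i)>C+\alpha_{i-1}.\tag{A.3}$$

*Efficiency.* Consider paths of height at most $h^*([x])$ from a node $[x]$ of level $i$. As long as such a path descends the tree, (A.2) shows that its nodes satisfy $\mathrm{depth}+h_M\le C+\alpha_i$. By (A.3), it meets no high node below level $i$. Every wrong letter produces a high node, so the only unprimed nodes it reaches are

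$$[x],\quad[x\sigma_{i+1}],\quad[x\sigma_{i+1}\sigma_{i+2}],\quad\dots$$

In family (i) the path may also return to $s$. Since $h^*([x])\le C+1$, what remains after a return has height at most $C$. That part reaches only unprimed nodes on the secret path.

Hence $E^+([x])$ contains at most $2L+2$ unprimed tree nodes. Every primed node in it is a child of one of these. An unprimed node has at most $q+1$ arcs, and its children have at most $q$ arcs in all. Starting from a primed node adds one arc. Therefore, for every $v$,

$$\Vert E^+(v)\Vert\le(2L+2)(2q+1)+1\le11qL.$$

*The lower bound.* The instances differ only in which leaf has the short arc to $t$. Fix the problems and the algorithm's random choices. Simulate the algorithm, reporting the long length for every leaf's arc to $t$, until it answers the problem in question or tries to exceed $B$ examinations.

The examined arcs and the last arc of the answer include at most $B+1$ arcs from leaves to $t$. If the secret arc is not among them, the real run agrees with the simulation and gives no acceptable solution within the budget. This proves the bound $(B+1)/q^L$. ∎

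### Proof of Theorem 5.1

With integer lengths, $\varphi_M$ takes integer or infinite values. Let $\varphi^*$ be the hypothesis that equals $\min(\varphi_M,D+1)$ on the values of $H$. It is admissible. It assigns the same height as $\varphi_M$ whenever either height is at most $D$, so it is strongly efficient too.

**Lemma A.5.** *If $h^*(r)\le b\le D$, then $T_{\varphi^*}(r)$ advances on $b$.*

*Proof.* The case $r=t$ is immediate. Otherwise consider the part grown with $c=h^*(r)$. The node of each entry in it lies in $E^+(r)$, which has at most $X+1$ nodes. Also $a\in\{0,\dots,D\}$, and $i\le m$ for non-goal entries. Goal entries have $1\le i\le m+1$. So there are at most $N$ distinct triples, and the limit $N$ removes nothing.

Follow the entries in the proof of Lemma A.3, with bound $c$. They satisfy $a+h^*(u)\le h^*(r)$, so their recorded paths form an initial part of an optimal solution from $r$. By admissibility, all of these entries are kept. The set therefore advances on $c$, and hence on $b$. ∎

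*The true hypothesis survives.* In an audit, Theorem 3.1 gives $h^*(s)\le b_0\le(1+\varepsilon)h^*(s)\le D$. By Lemmas A.1 and A.5, $\varphi^*$ passes both tests. So $V$ is never empty.

*The sample represents $V$.* The *outcome* of step 1 consists of the node and total length of each cell's winner, together with the length of the solution returned, if any. Say that $\varphi$ *objects* to an outcome if condition (b) of Lemma A.4 fails for $T'=T_\varphi$. This depends only on $\varphi$ and the outcome. No drawn hypothesis objects.

Some $Q+1$ of the draws already produce the same outcome. To see this, keep one draw that supplied each winner and one that supplied the solution, add others if necessary, and use induction over the cells.

Call the sample *unlucky* if more than half of $V$ objects to its outcome. Fix $Q+1$ positions in the sample. The outcome they produce is independent of the other draws. If more than half of $V$ objects to it, the probability that none of the other draws objects is at most $2^{-(\mu-Q-1)}$. Since $\mu\ge10(Q+1)$, the probability of an unlucky sample is at most

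$$\binom{\mu}{Q+1}2^{-(\mu-Q-1)}\le2^{0.47\mu-0.9\mu}\le\tau^{-2}.$$

The expected total number of unlucky samples is therefore less than 2.

*Counting failures.* Suppose step 1 fails, the sample is not unlucky, and an audit takes place. The run returned no solution of length at most $(1+\varepsilon)b_0$. Every survivor of the audit satisfies condition (a) of Lemma A.4, so by that lemma it must object. The audit thus removes at least half of $V$.

This can happen at most $(D+1)\log_2(R+1)$ times. The audit coin is independent of step 1 and has probability $1/A$. Hence the expected number of failures whose samples are not unlucky is at most $A(D+1)\log_2(R+1)$. Adding the unlucky samples gives the stated bound.

*Cost.* Step 1 costs at most $(Q+1)\mu(D+1)N(X+1)$. An audit costs at most $2A$, so it adds at most 2 in expectation. ∎

## References

[Bramanti-Gregor and Davis, 1991] Bramanti-Gregor A. and Davis H.W., Learning admissible heuristics while solving problems, *Proceedings of IJCAI*, 1991.

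[Chrestien et al., 2023] Chrestien L., Pevný T., Edelkamp S., and Komenda A., Optimize planning heuristics to rank, not to estimate cost-to-goal, arXiv:2310.19463, 2023.

[Clarkson, 1995] Clarkson K.L., Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* 42, 1995.

[Davis et al., 1989] Davis H.W., Bramanti-Gregor A., and Chen X., Towards finding optimal solutions with non-admissible heuristics: a new technique, *Proceedings of IJCAI*, 303–308, 1989.

[Dechter and Pearl, 1985] Dechter R. and Pearl J., Generalized best-first search strategies and the optimality of A\*, *Journal of the ACM* 32, 1985.

[Futuhi and Sturtevant, 2026] Futuhi E. and Sturtevant N.R., Learning admissible heuristics for A\*: theory and practice, *Proceedings of ICLR*, 2026; arXiv:2509.22626.

[Helmbold et al., 2000] Helmbold D.P., Littlestone N., and Long P.M., Apple tasting, *Information and Computation* 161, 2000.

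[Helmert et al., 2019] Helmert M., Lattimore T., Lelis L.H.S., Orseau L., and Sturtevant N.R., Iterative budgeted exponential search, *Proceedings of IJCAI*, 2019; arXiv:1907.13062.

[Jones et al., 1993] Jones D.R., Perttunen C.D., and Stuckman B.E., Lipschitzian optimization without the Lipschitz constant, *Journal of Optimization Theory and Applications* 79, 1993.

[Lemons et al., 2024] Lemons S., Ruml W., Holte R.C., and Linares López C., Rectangle search: an anytime beam search, *Proceedings of AAAI*, 2024; arXiv:2312.12554.

[Littlestone, 1988] Littlestone N., Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* 2, 1988.

[Littlestone and Warmuth, 1986] Littlestone N. and Warmuth M., Relating data compression and learnability, manuscript, University of California, Santa Cruz, 1986.

[Munos, 2011] Munos R., Optimistic optimization of a deterministic function without the knowledge of its smoothness, *Advances in Neural Information Processing Systems*, 2011.

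[Sakaue and Oki, 2022] Sakaue S. and Oki T., Sample complexity of learning heuristic functions for greedy-best-first and A\* search, arXiv:2205.09963, 2022.

[Zhang et al., 2021] Zhang W., Sauppe J.J., and Jacobson S.H., Comparison of the number of nodes explored by cyclic best first search with depth contour and best first search, *Computers & Operations Research* 126, 2021.
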